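\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\T{{\mathbb T}}

\begin{document}
\frenchspacing

\title[Critical amplitude for a closed string]
{Critical amplitude in the control of a closed string with a Cantor-type density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A homogeneous closed string can be stopped, by a point load of size at most one, from every even state with bounded slope and velocity. We study how far this extends to strings whose density $r$ is even, positive, continuous and of bounded variation. It extends to absolutely continuous densities, but the required time can then grow arbitrarily fast with the amplitude. It fails for some singular densities arbitrarily close to a constant: there are bounded states whose amplitude no admissible load can keep bounded. If $\log r$ is a Cantor staircase with ratio $1/\theta$ in the travel-time coordinate, such states exist for every Pisot number $\theta>2$, and do not exist for almost every $\theta>2$. We also locate the critical amplitude. In natural units, with $V=\frac14\Var\log r$, every even state of amplitude below $1/V-1$ can be stopped. For the triadic staircase, some state of any given amplitude above $1/V+1$ cannot.
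\end{abstract}

\maketitle

\section{Introduction}

A controllable system of finitely many linear oscillators can be brought to rest from any state by an arbitrarily small force. A bound on the force affects only the time that this takes.

Fedorov and Ovseevich \cite{FO} showed that a homogeneous closed string under a point load behaves in the same way. An even state can be stopped exactly when its slope and velocity are bounded. The minimum time is asymptotically $2\pi$ times the amplitude, and dry friction is asymptotically optimal. Lokutsievskiy and Ovseevich \cite{LO} treated the complete stop at a prescribed position. We show that even the qualitative part of this theory can be destroyed by a change of the density that is arbitrarily small in variation, and we find the amplitude at which this happens.

\subsection{Problem statement}

We consider even motions of a closed string,
\begin{equation}\label{string}
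 r(x)\frac{\partial^2f}{\partial t^2}=\frac{\partial^2f}{\partial x^2}+u(t)\delta(x).
\end{equation}
\emph{Throughout, the density $r$ is even, positive, continuous and of bounded variation, and all states are even.} A load is \emph{admissible} if $|u|\le1$. We choose the units so that $r(0)=1$ and a wave goes round the string in time $2\pi$. Then the travel time $s=\int_0^x\sqrt r\,dx$ is a coordinate on $\T=\R/2\pi\Z$. The \emph{amplitude} of a state and the \emph{inhomogeneity} of the string are
\[
 \esssup\left(r^{1/4}|f_t|+r^{-1/4}|f_x|\right)\quad\mbox{and}\quad V=\tfrac14\Var\log r .
\]
A state is \emph{bounded} if its amplitude is finite. To \emph{stop} it is to reach $f_t=f_x=0$ in finite time, with an admissible load unless stated otherwise. This is the stop-moving problem of \cite{FO}. We ask three questions:
\begin{enumerate}
\item Can every bounded state be stopped?
\item If not, up to what amplitude is this possible?
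\item If so, how fast can the required time grow with the amplitude?
\end{enumerate}

The answer to the first question is yes if $r$ is absolutely continuous, and no in general (Theorems \ref{positive} and \ref{negative}). For Cantor staircases in the coordinate $s$ it depends on the arithmetic of the ratio of dissection (Theorem \ref{pisot}). In the negative cases no admissible load keeps the amplitude bounded, so none of the three terminal manifolds of \cite{FO} can be reached.

The answer to the second question, in the worst case, is $1/V$ with an error of at most one. Every state of amplitude below $1/V-1$ can be stopped (Theorem \ref{below}). Above $1/V+1$ this fails for the triadic staircase, and also for a Baire-generic density that increases from the load to the opposite point (Theorem \ref{above}). As to the third question, no growth rate is valid for all absolutely continuous densities (Theorem \ref{slow}).

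These effects are invisible in the energy norm. Strings with coefficients of bounded variation are exactly controllable from an end by square-integrable controls \cite{FCZ}; see \cite{FZ} for an extension. The counterexamples of Castro and Zuazua \cite{CZ} use densities of unbounded variation, which trap energy away from the control. In our examples the energy can always be made as small as we wish, and every bounded state is stopped in time $2\pi$ by \emph{some} bounded load. The obstruction comes from the constraint $|u|\le1$. The relation between small controls and the growth of the free motion was studied, for the quadratic cost, in \cite{PZ}.

Our mechanism is the Wiener--Pitt phenomenon \cite{WP}: the spectrum of a singular measure in the convolution algebra can be much larger than the closure of the range of its Fourier transform. Its connection with mutually singular convolution powers is classical \cite{Sr,GM}, and singular kernels are a known difficulty for Volterra equations \cite{GLS}. We also use Bremmer's expansion in multiple reflections \cite{Br} and the standard construction of controls by sidewise solution \cite{Ci}.

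\subsection{Structure}

Section \ref{sec:model} reduces \eqref{string} to an integral equation. Sections \ref{sec:cont} and \ref{sec:pos} contain the positive results. In Section \ref{sec:neg} we construct states that cannot be stopped, and in Section \ref{sec:cantor} we apply both criteria to Cantor strings. Section \ref{sec:crit} deals with the critical amplitude, and Section \ref{sec:slow} with the stopping time. Section \ref{sec:concl} lists what remains open. The Appendix proves two lemmas on singular measures.

\section{Restatement of the model}\label{sec:model}

Regard $a=r^{1/4}$, $v=f_t$ and $w=f_x$ as functions of $s$. Then \eqref{string} reads
\begin{equation}\label{system}
 a^2v_t=w_s+u\delta,\qquad a^{-2}w_t=v_s .
\end{equation}
The operator $(v,w)\mapsto(a^{-2}w_s,a^2v_s)$ with domain $H^1\times H^1$ is skew-adjoint in the energy norm. Hence square-integrable weak solutions are unique, and the free motion conserves energy. Since $v$ is even and $w$ is odd, both are determined by
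\[
 g=av+a^{-1}w .
\]
We call $g$ the state; for $r=1$ it is the function used in \cite{FO}. The energy is $\frac12\|g\|_{L_2}^2$, and the amplitude is $\|g\|=\esssup|g|$. For a measure, $\|\cdot\|$ denotes the total variation.

The \emph{reflection measure} $\nu=d\log a$ is odd, has no atoms, and satisfies $\|\nu\|=V$. Every real odd measure on $\T$ without atoms comes from a string. The \emph{echo measure} $\mu$ is the image of $|\nu|$ under the map $s\mapsto2s$ of $\T$. It is positive and even.

System \eqref{system} becomes $g_t=g_s-\nu\,g(-s,t)+u\delta$. Integration along characteristics gives
\begin{equation}\label{main}
 g(s,t)=g_0(s+t)-\int_s^{s+t}g(-\sigma,s+t-\sigma)\,d\nu(\sigma)
 +\sum_{s<2\pi k\le s+t}u(s+t-2\pi k).
\end{equation}
Since $\nu$ has no atoms, there is $L>0$ such that
\begin{equation}\label{L}
 \sup_s\int_s^\infty e^{-L(\sigma-s)}\,d|\nu|(\sigma)\le\frac12 .
\end{equation}
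The integral operator in \eqref{main} then has norm at most $1/2$ with respect to $\sup e^{-Lt}|g|$. So for bounded Borel $g_0$ and $u$, equation \eqref{main} has a unique locally bounded Borel solution, given by a Neumann series.

This solution is continuous in $t$ with values in $L_2$, and it is the weak solution of \eqref{system}. Indeed, after integration against a test function of $t$ it has bounded variation in $s$. The passage between the two forms of the equation uses only the Leibniz rule with $da=a\,d\nu$, which holds because $a$ is continuous.

Let $U^t$ be the free evolution, and put $W=U^{2\pi}$. Time reversal gives $W^{-1}=RWR$, where $Rg(s)=g(-s)$. The integral operator preserves continuity, so $U^tg(s)$ is jointly continuous when $g$ is continuous. Thus $W$ is invertible both on $L_\infty$ and on $C=C(\T)$. Under an admissible load,
\begin{equation}\label{discrete}
 g(\cdot,2\pi k)=W^kg_0+\sum_{j=0}^{k-1}W^jd_{k-j},\qquad\|d_i\|\le C_1:=2e^{2\pi L},
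\end{equation}
where $d_i$ is the effect of the load during the $i$th period.

Write $U^t=\sum_{n\ge0}U^t_n$, where the term with $n$ reflections is defined by
\[
 U_0^tg(s)=g(s+t),\qquad U^t_ng(s)=-\int_s^{s+t}\big(U_{n-1}^{s+t-\sigma}g\big)(-\sigma)\,d\nu(\sigma).
\]
Each $U_n^t$ preserves $C$ and has norm at most $2^{-n}e^{Lt}$. A reflection at $\sigma$ replaces $s+t$ by $s+t-2\sigma$. Therefore, by induction,
\begin{equation}\label{dom}
 |U_n^tg(s)|\le N^n\,(\mu^{*n}*|g|)(s+t)\qquad\mbox{for }0\le t\le2\pi N,\ N=1,2,\dots
\end{equation}
If different measures replace $\nu$ in the $n$ integrations, the same bound holds with the convolution of their echo measures. In particular,
\[
 U^tg(s)=\int g\,dK^{s,t},\qquad K^{s,t}=\sum_nK_n^{s,t},
\]
where the measure $K_n^{s,t}$ is absolutely continuous with respect to the translate of $\mu^{*n}$ by $s+t$.

\section{Damping of continuous states}\label{sec:cont}

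We begin with loads of unrestricted size.

\begin{lemma}\label{local}
There is a constant $C_0$ such that every bounded state $g_0$ is stopped at time $2\pi$ by a load with $|u|\le C_0\|g_0\|$.
\end{lemma}

\begin{proof}
Let $g$ be the free motion. Put $h(t)=-g(\pi,t)$ for $t>\pi$, and $h(t)=0$ for $t\le\pi$. For $0\le s\le\pi$ solve the Volterra system
\begin{align*}
 p(s,t)&=h(t-\pi+s)-\int_s^\pi q(\sigma,t-\sigma+s)\,d\nu(\sigma),\\
 q(s,t)&=h(t+\pi-s)-\int_s^\pi p(\sigma,t+\sigma-s)\,d\nu(\sigma).
\end{align*}
Iteration shows that the solution at $(s,t)$ depends only on the values of $h$ on $[t-\pi+s,t+\pi-s]$, and is bounded by $e^{V/2}$ times the supremum of $|h|$ there. Hence $p=q=0$ for $t\le s$. The pair $g(s,t),g(-s,t)$ satisfies the same system with $g(\pi,\cdot)$ in place of $h$. Hence $p=-g(s,t)$ and $q=-g(-s,t)$ for $t>2\pi-s$.

Put $\tilde g(s,t)=p(s,t)$ for $0\le s\le\pi$, and $\tilde g(-s,t)=q(s,t)$ for $0<s\le\pi$. Then $\tilde g$ solves \eqref{main} with zero initial state and load $u=q(0,\cdot)-p(0,\cdot)$. This load is $O(\|g_0\|)$ on $[0,2\pi]$, and $g+\tilde g=0$ almost everywhere at time $2\pi$.
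\end{proof}

We use the lemma in the following form. Suppose that
\begin{equation}\label{spread}
 g_0=\sum_{k=0}^NW^{-k}h_k,\qquad\|h_k\|\le\varepsilon/C_0 .
\end{equation}
On $[2\pi k,2\pi(k+1)]$ apply the load that stops $h_k$. By superposition, $g_0$ is stopped at time $2\pi(N+1)$, and $|u|\le\varepsilon$.

\begin{theorem}\label{cont}
For every $\varepsilon>0$, every state $g\in C$ can be stopped by a load with $|u|\le\varepsilon$. The time can be chosen uniformly on compact subsets of $C$.
\end{theorem}

\begin{proof}
Let $\eta<2\pi$ be so small that arcs of length $\eta$ have $|\nu|$-measure at most $1/2$. For $h\in C$ put $M=\sup_s\int_0^\eta|U^th(s)|\,dt$. Equation \eqref{main} gives $M\le\|h\|_{L_1}+M/2$. Apply this to $h=W^kg$. By conservation of energy, the average $g_\eta=\eta^{-1}\int_0^\eta U^tg\,dt$ satisfies
\[
 \|W^kg_\eta\|\le2\eta^{-1}\|W^kg\|_{L_1}\le2\sqrt{2\pi}\,\eta^{-1}\|g\|_{L_2}
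\]
for all $k$. Moreover, $g_\eta\to g$ in $C$ as $\eta\to0$, uniformly on compact sets. Hence
\[
 g=(g-g_\eta)+\sum_{k=1}^NW^{-k}\big(N^{-1}W^kg_\eta\big)
\]
has the form \eqref{spread} if we take first $\eta$ small and then $N$ large.
\end{proof}

\noindent{\bf Remark.} Since $C$ is dense in $L_2$, admissible loads can make the energy of any bounded state arbitrarily small.

\section{Strings that can always be stopped}\label{sec:pos}

Call a bounded operator on $L_\infty$ \emph{smoothing} if it preserves $C$ and maps bounded, almost everywhere convergent sequences $g_j\to g$ to sequences converging in norm to the image of $g$. Such an operator maps $L_\infty$ into $C$. Sums and norm limits of smoothing operators are smoothing.

If $S$ preserves $C$ and $|Sg|\le h*|g|$ with a fixed $h\in L_1$, then $S$ is smoothing. To see this, split $h$ into a bounded function and a function of small $L_1$-norm.

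Let $\tau(A)\in[0,\infty]$ be the infimum of the times by which all states of amplitude at most $A$ can be stopped.

\begin{theorem}\label{positive}
Suppose that some convolution power $\mu^{*m}$ is absolutely continuous. Then $\tau(A)<\infty$ for all $A$. In particular, this holds for every absolutely continuous density.
\end{theorem}

\begin{proof}
We have $U_0^{2\pi}=I$. So $S=(W-I)^m$ is the norm-convergent sum of the products $U^{2\pi}_{n_1}\cdots U^{2\pi}_{n_m}$ with all $n_i\ge1$. By \eqref{dom}, each product is dominated by convolution with some $\mu^{*n}$, $n\ge m$, and this measure is absolutely continuous. Thus $S$ is smoothing, and each functional $g\mapsto Sg(s)$ is given by an integrable function.

If $g_j\to g$ weak-$*$ in $L_\infty$, it follows that $Sg_j\to Sg$ boundedly and pointwise, and then that $S^2g_j\to S^2g$ uniformly. Therefore $S^2$ is a compact operator from $L_\infty$ to $C$.

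Consider the polynomials
\[
 Q(z)=\Big(1-\frac1N\sum_{k=0}^{N-1}z^k\Big)^{2m},\qquad P(z)=1-Q(z).
\]
By the binomial formula, the coefficients of $P$ are at most $4^m/N$ in modulus. Fix $N\ge2\cdot4^mC_0A$, and let $\|g\|\le A$. By \eqref{spread}, the state $P(W^{-1})g$ is stopped in a fixed time with $|u|\le1/2$. Since $(1-z)^{2m}$ divides $Q$, the states $Q(W^{-1})g$ lie in a compact subset of $C$. By Theorem \ref{cont} they too are stopped in a fixed time with $|u|\le1/2$. The sum of the two loads stops $g$.
\end{proof}

\section{States that cannot be stopped}\label{sec:neg}

We say that an even positive measure $\mu\ne0$ has \emph{independent powers} if the measures $\mu^{*n}$, $n\ge0$, are mutually singular. They are then also singular with respect to Lebesgue measure. Indeed, otherwise $\mu^{*n}\ge h\,ds$ for some $n\geq1$ and some bounded even $h\ge0$, $h\ne0$. Both $\mu^{*2n}$ and $\mu^{*4n}$ would then dominate a multiple of Lebesgue measure near $0$.

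In the next two subsections we assume that the echo measure has independent powers, and we put
\[
 m_k=\sup_s\|K^{s,2\pi k}\| .
\]
Clearly $\|W^kg\|\le m_k\|g\|$.

\subsection{Growth of the free motion}

Waves that have been reflected different numbers of times cannot cancel:
\begin{equation}\label{nocancel}
 \|K^{s,t}\|=\sum_n\|K^{s,t}_n\| .
\end{equation}
This lets us compare the string with a system that has complex reflection coefficients and does not conserve energy.

\begin{lemma}\label{growth}
There is $\varrho>1$ such that $m_k\ge\varrho^k$ for all $k$.
\end{lemma}

\begin{proof}
Replace $\nu$ in \eqref{main} by $z\nu$, where $z$ is complex and $|z|\le1$. The kernel becomes $\sum z^nK_n^{s,t}$, and by \eqref{nocancel} its norm is at most $\|K^{s,t}\|$. So it suffices to find $z$ for which the new equation has a continuous free solution $e^{\lambda t}\psi(s)\not\equiv0$ with $\Re\lambda>0$.

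Define $p,q$ on $[0,\pi]$ by
\begin{align*}
 p(s)&=e^{\lambda s}+z\int_0^se^{\lambda(s-\sigma)}q(\sigma)\,d\nu(\sigma),\\
 q(s)&=e^{-\lambda s}+z\int_0^se^{-\lambda(s-\sigma)}p(\sigma)\,d\nu(\sigma).
\end{align*}
The function $F(\lambda,z)=p(\pi)-q(\pi)$ is entire. Where it vanishes, $\psi(s)=p(s)$ and $\psi(-s)=q(s)$ define a solution of the required form. The function $F(\lambda,0)=2\sinh\pi\lambda$ has simple zeros at the points $in$, $n\in\Z$.

The coefficient of $z^2$ in $F$ is
\[
 2\iint_{0<\sigma<\sigma'<\pi}\sinh\lambda\big(\pi-2(\sigma'-\sigma)\big)\,d\nu(\sigma)\,d\nu(\sigma').
\]
At $\lambda=in$ it equals $-i(-1)^nJ_n$, where
\[
 J_n=\int_0^\pi\!\!\int_0^\pi\sin\big(2n|\sigma-\sigma'|\big)\,d\nu(\sigma)\,d\nu(\sigma').
\]
The series $\sum_{n\ge1}\frac2n\sin2ny$ converges boundedly to $\pi-2y$ on $(0,\pi)$, and $\nu$ has no atoms. Also,
$\pi-2|\sigma-\sigma'|=\int_0^\pi\sign(y-\sigma)\sign(y-\sigma')\,dy$. Hence
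\[
 \sum_{n\ge1}\frac{2J_n}{n}=\int_0^\pi\big(\nu([0,y])-\nu([y,\pi])\big)^2dy .
\]
The right-hand side is positive, because $\nu\ne0$. So $J_n\ne0$ for some $n$, and $F(in,z)$ is not identically zero. The analytic root $\lambda(z)$ of $F$ with $\lambda(0)=in$ is therefore not constant. By the open mapping theorem, $\Re\lambda(z)>0$ for some $|z|<1$.
\end{proof}

\subsection{The worst initial state}

Growth of $m_k$ alone is not enough, as Theorem \ref{cont} shows. We need a single state that realizes all the norms $m_k$. Let $\|g\|_*$ denote the distance in $L_\infty$ from $g$ to $C$.

\begin{lemma}\label{worst}
There is a state $g^*$ of amplitude $1$ such that $\|W^kg^*\|_*=m_k$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Let $B$ be the unit ball of real $L_\infty$ with the metric of $L_2$. This space is complete. Fix $k$, an open arc $J$ with rational ends, and a rational number $b<\sup_{s\in J}\|K^{s,2\pi k}\|$. The set
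\[
 O=\{g\in B:\ \esssup_JW^kg>b\}
\]
is open, since $W$ is continuous on $L_2$.

To see that $O$ is dense, take a continuous $g\in B$ and a point $s\in J$ at which $K=K^{s,2\pi k}$ has norm greater than $b$. The measure $K$ is singular. So there are disjoint compact sets $E_+,E_-$ of Lebesgue measure zero for which $K(E_+)-K(E_-)$ is as close to $\|K\|$ as we wish. Change $g$ on an arbitrarily small neighbourhood of these sets so that it remains continuous, remains in $B$, and equals $\pm1$ on $E_\pm$. Then $W^kg$ is continuous and $W^kg(s)>b$. Thus the new function lies in $O$.

By Baire's theorem some $g^*$ belongs to all the sets $O$ and $-O$. On every neighbourhood of any point $s$, the essential supremum of $W^kg^*$ is at least $\|K^{s,2\pi k}\|$, and the essential infimum is at most $-\|K^{s,2\pi k}\|$. Hence $\|W^kg^*\|_*\ge m_k$. The reverse inequality is clear, and the case $k=0$ gives $\|g^*\|=1$.
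\end{proof}

\subsection{Controlled motion}

We now allow an arbitrary absolutely continuous part in $\nu$.

\begin{theorem}\label{negative}
Suppose that the singular part of $\mu$ is nonzero and has independent powers. Then there are a state $g^*$ of amplitude $1$ and a number $\gamma>1$, both depending only on the singular part of $\nu$, with the following property. If
\begin{equation}\label{A0}
 A\ge1+\frac{C_1}{\gamma-1},
\end{equation}
then under every admissible load the motion from $Ag^*$ satisfies $\|g(\cdot,2\pi k)\|\ge\gamma^k$ for infinitely many $k$. In particular, $Ag^*$ cannot be stopped.
\end{theorem}

\begin{proof}
Let $W_{\rm s}$, $m_k$, $\varrho$ and $g^*$ belong to the string whose reflection measure is the singular part of $\nu$. Its echo measure is the singular part of $\mu$.

The difference of the $n$th terms of $W$ and $W_{\rm s}$ is a finite sum of iterated integrals, each containing the absolutely continuous part of $\nu$ at least once. By \eqref{dom} it is smoothing, and hence so is $W-W_{\rm s}$. Thus $W$ and $W_{\rm s}$ induce the same operator on $L_\infty/C$. Now \eqref{discrete} and Lemma \ref{worst} give
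\[
 \|g(\cdot,2\pi k)\|\ge\|g(\cdot,2\pi k)\|_*\ge Am_k-C_1\sum_{j<k}m_j .
\]
Fix $\gamma\in(1,\varrho)$. By Lemma \ref{growth}, $m_k\gamma^{-k}\to\infty$. So for infinitely many $k$ we have $m_j\gamma^{-j}\le m_k\gamma^{-k}$ for all $j<k$. For these $k$ the last sum is at most $m_k/(\gamma-1)$, and the amplitude is at least $m_k\ge\gamma^k$.
\end{proof}

\section{Cantor strings}\label{sec:cantor}

Call a string \emph{monotone} if $\nu\ge0$ on $[0,\pi]$. For such a string let $\beta$ be the image of $\nu|_{[0,\pi]}$ under $s\mapsto y=2s$, and let $\tilde\beta$ be the reflection of $\beta$. On $\T$ we have $\mu=\beta+\tilde\beta$. Put $\beta_{j,l}=\beta^{*j}*\tilde\beta^{*l}$. The following criterion is of a classical type, cf.\ \cite{Sr,GM}.

\begin{lemma}\label{criterion}
Suppose that, for some real numbers $\lambda_k$, the functions $e^{i\lambda_ky}$ converge weak-$*$ in $L_\infty([0,2\pi],\beta)$ to a constant $c$ with $0<|c|<1$. Then $\beta_{j,l}\perp\beta_{j',l'}$ on $\T$ whenever $j+l\ne j'+l'$, so that $\mu$ has independent powers. If the $\lambda_k$ are integers and $c$ is purely imaginary, then also $\beta_{j,l}\perp\beta_{j',l'}$ whenever $j-j'$ is odd.
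\end{lemma}

We call a monotone string with $V>0$ \emph{extremal} if the hypothesis holds with integer $\lambda_k$ and purely imaginary $c$.

For $\theta>2$ and $V>0$, the \emph{Cantor string} is the monotone string for which $\nu|_{[0,\pi]}$ is $V/2$ times the law of
\[
 \frac\pi2(\theta-1)\sum_{j\ge1}\epsilon_j\theta^{-j},
\]
where the $\epsilon_j$ are independent and equal $0$ or $1$ with probability $1/2$. Thus $\log r$ rises from $0$ to $2V$ on $0\le s\le\pi/2$ along the Cantor staircase with ratio $1/\theta$, and is constant on $[\pi/2,\pi]$. Recall that a Pisot number is a real algebraic integer greater than $1$ whose other conjugates lie in the open unit disc. All integers $\theta\ge3$ are examples.

\begin{lemma}\label{examples}
Let $V>0$.
\begin{enumerate}
\item If $\theta>2$ is a Pisot number, the Cantor string satisfies the first hypothesis of Lemma \ref{criterion}. For $\theta=3$ it is extremal.
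\item Extremal strings form a residual subset of the complete space of monotone strings with inhomogeneity $V$, taken with the uniform distance between the functions $\log a(s)$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in the Appendix.

\begin{theorem}\label{pisot}
Consider the Cantor string with parameters $\theta>2$ and $V>0$.
\begin{enumerate}
\item If $\theta$ is a Pisot number, some bounded state cannot be stopped.
\item For all $\theta$ outside a set of Hausdorff dimension zero, which does not depend on $V$, every bounded state can be stopped.
\end{enumerate}
\end{theorem}

\begin{proof}
The first part follows from Lemmas \ref{criterion} and \ref{examples} and Theorem \ref{negative}.

For the second we use the Erd\H os--Kahane theorem \cite{E40,Ka}; see also \cite{Sh}. It states that for every $\theta>1$ outside a set of Hausdorff dimension zero, the Fourier transform of the law of $\sum\epsilon_j\theta^{-j}$ is $O(|\lambda|^{-\alpha})$ for some $\alpha=\alpha(\theta)>0$. For such $\theta$, the Fourier coefficients of $\mu^{*m}$ are square summable when $m$ is large. Theorem \ref{positive} applies.
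\end{proof}

\section{The critical amplitude}\label{sec:crit}

During one revolution, reflections can increase a wave of amplitude $A$ by about $VA$, and the load can decrease it by $1$. We show that this balance gives the correct threshold.

\subsection{Below the threshold}

In \eqref{main}, the value $g(0,t)$ is the wave arriving at the load. Consider the feedback
\begin{equation}\label{feedback}
 u(t)=-\sat g(0,t),\qquad\sat y=\max(-1,\min(1,y)).
\end{equation}
It coincides with the dry friction of \cite{FO} when $|g(0,t)|\ge1$. On a short initial interval of time, the expression for $g(0,t)$ in \eqref{main} does not contain $u$. Substituting it in \eqref{feedback} turns \eqref{main} into a fixed point problem for a contraction. The length of the interval depends only on $\nu$, so the motion exists for all $t\ge0$.

\begin{theorem}\label{below}
For every string with $0<V<1$, every state of amplitude $A<1/V-1$ can be stopped. The feedback \eqref{feedback} makes its amplitude tend to zero.
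\end{theorem}

\begin{proof}
Take a representative with $|g_0|\le A$ everywhere, and put $M(T)=\sup_{s,\,t\le T}|g(s,t)|$. When a characteristic passes the load, $|g|$ is replaced by $(|g|-1)_+$. Trace a characteristic back to its last passage or to time zero. This takes at most one revolution, so
\[
 M(T)\le\max\big(A,M(T)-1\big)+VM(T).
\]
Hence either $M(T)\le A/(1-V)$ or $M(T)\ge1/V$. By assumption, $A/(1-V)<1/V$.

The load never increases $|g|$. Therefore
\[
 M(T+\eta)\le M(T)+M(T+\eta)\sup_s|\nu|([s,s+\eta]),
\]
and $M$ is continuous. Since $M(0)\le A$, the first alternative holds for all $T$.

Now let $M_\infty=\limsup_{t\to\infty}\sup_s|g(s,t)|<1/V$. The same tracing gives $M_\infty\le(M_\infty-1)_++VM_\infty$, which forces $M_\infty=0$. Once the amplitude is below $1/C_0$, Lemma \ref{local} completes the damping.
\end{proof}

\subsection{Above the threshold}

\begin{theorem}\label{above}
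Let the string be extremal, for instance the Cantor string with $\theta=3$ and any $V>0$. There is a state $g^*$ of amplitude $1$ such that, for every $A>1/V+1$ and every admissible load, the motion from $Ag^*$ satisfies
\[
 \|g(\cdot,2\pi k)\|\ge\Big(A-\frac1V-1\Big)(1+V)^k,\qquad k=0,1,2,\dots
\]
\end{theorem}

\begin{proof}
Consider the majorant equation, obtained from \eqref{main} by replacing $-d\nu$ with $d|\nu|$. Its Neumann series preserves order. Let $G$ be its solution with $g_0=1$, $u=0$, and let $H$ be its solution with $g_0=0$, $u=1$. The response of the string to any admissible load is at most $H$ in modulus. Since $G\ge1$, we have $G(\cdot,2\pi)\ge1+V$. By iteration, $G(\cdot,2\pi k)\ge(1+V)^k$.

Write $\nu=\nu_+-\nu_-$, where $\nu_+=\nu|_{[0,\pi]}$. Then
\[
 K^{s,t}=\sum_{j,l}(-1)^jK_{j,l},
\]
where $K_{j,l}\ge0$ collects the terms with $j$ integrations against $\nu_+$ and $l$ against $\nu_-$. By \eqref{dom}, $K_{j,l}$ is absolutely continuous with respect to the image of $\beta_{j,l}$ under $y\mapsto s+t-y$. By Lemma \ref{criterion}, terms of opposite sign are mutually singular. Hence
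\[
 \|K^{s,t}\|=\sum_{j,l}\|K_{j,l}\|=G(s,t),\qquad m_k=\sup_sG(s,2\pi k)\ge(1+V)^k .
\]

Next we compare $H$ with $G$. Let $Z$ be the periodic function equal to $V^{-1}\big(1+|\nu|([s,2\pi])\big)$ for $0\le s<2\pi$. Let $n(s,t)$ be the number of multiples of $2\pi$ in $(s,s+t]$. Since $V^{-1}\le Z\le1+V^{-1}$,
\begin{align*}
 Z(s)&=Z(s+t)+V^{-1}|\nu|([s,s+t])-n(s,t)\\
 &\le1+V^{-1}+\int_s^{s+t}Z(-\sigma)\,d|\nu|(\sigma)-n(s,t).
\end{align*}
Thus $Z$ is a subsolution of the majorant equation with $g_0=1+V^{-1}$ and $u=-1$. It follows that $(1+V^{-1})G-H\ge Z>0$.

With $g^*$ from Lemma \ref{worst} we obtain
\[
 \|g(\cdot,2\pi k)\|\ge Am_k-\sup_sH(s,2\pi k)\ge(A-1-V^{-1})\,m_k .\qedhere
\]
\end{proof}

\section{The stopping time}\label{sec:slow}

For the homogeneous string $\tau(A)\sim2\pi A$ \cite{FO}. In contrast, no estimate of the time can be added to Theorem \ref{positive} under its hypotheses.

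\begin{theorem}\label{slow}
For every $V_0>0$ there is $A_0$ with the following property. For every nondecreasing function $\omega:\R_+\to\R_+$ there is an absolutely continuous density with $V\le V_0$ such that
\[
 \omega(A)\le\tau(A)<\infty\qquad\mbox{for all }A\ge A_0 .
\]
\end{theorem}

\begin{proof}
Let $\nu_*$ be the reflection measure of the Cantor string with $\theta=3$ and $V=V_0$. Let $\mathcal M$ consist of the measures $\nu_**\eta$, where $\eta$ is an even probability measure on $\T$. We give $\mathcal M$ the uniform distance between the functions $\log a$. All its elements have $V\le V_0$ and satisfy \eqref{L} with the same $L$.

Let $\mathcal M(A,T)$ be the set of $\nu\in\mathcal M$ for which all states of amplitude at most $A$ can be stopped by time $T$. This set is closed. Indeed, let $\nu_j\to\nu$ with $\nu_j\in\mathcal M(A,T)$, and let $\|g_0\|\le A$. Take admissible loads $u_j$ that stop $g_0$ by time $T$ and vanish afterwards. The corresponding solutions $(v_j,w_j)$ are uniformly bounded, by \eqref{L}. Since $a_j\to a$ uniformly, any weak-$*$ limit point of $(u_j,v_j,w_j)$ solves \eqref{system} with initial state $g_0$, and vanishes for $t>T$. By uniqueness, the limit load stops $g_0$.

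We choose smooth even probability densities $\eta_1,\eta_2,\dots$ in turn, and put
\[
 \nu^{(n)}=\sum_{j=1}^n2^{-j}\nu_**\eta_j+2^{-n}\nu_*\in\mathcal M,\qquad n\ge0 .
\]
The singular part of $\nu^{(n)}$ is $2^{-n}\nu_*$, so the bound \eqref{A0} for this string depends only on $n$ and $V_0$. We can therefore fix in advance an increasing sequence $A_n\to\infty$ such that $\nu^{(n)}\notin\mathcal M(A_n,T)$ for every $T$ and every choice of the $\eta_j$. Put $T_n=\omega(A_{n+1})$.

Once $\nu^{(n)}$ is chosen, some ball of radius $\delta_n>0$ around it misses $\mathcal M(A_n,T_n)$. Take $\eta_{n+1}$ so concentrated near $0$ that the distance from $\nu^{(n)}$ to $\nu^{(n+1)}$ is at most $2^{-n-2}\min(\delta_0,\dots,\delta_n)$.

The limit $\nu=\sum_j2^{-j}\nu_**\eta_j$ is absolutely continuous, and lies within $\delta_n/2$ of $\nu^{(n)}$ for every $n$. So for $A_n\le A\le A_{n+1}$ we have $\tau(A)\ge T_n\ge\omega(A)$. Finiteness follows from Theorem \ref{positive}.
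\end{proof}

\section{Conclusion}\label{sec:concl}

The free homogeneous string conserves both energy and amplitude, and the theory of \cite{FO} rests on the second conservation law. A singular density keeps the first law but can make the amplitude grow exponentially. Under a bounded load such a string behaves like an unstable system. Among strings with inhomogeneity $V<1$, the amplitude up to which damping is guaranteed lies between $1/V-1$ and $1/V+1$.

Theorems \ref{positive} and \ref{negative} give sufficient conditions, and we do not have a criterion covering every singular measure. In particular, we do not know whether Pisot numbers are the only exceptions in Theorem \ref{pisot}. Densities with jumps are not treated here.

\section*{APPENDIX. Singularity of convolution powers}

\begin{proof}[Proof of Lemma \ref{criterion}]
Passing to a subsequence, assume that $e^{2\pi i\lambda_k}\to\zeta$, where $|\zeta|=1$. Regard $\beta$ and $\tilde\beta$ as measures on $\R$. In $L_\infty(\tilde\beta)$ the weak-$*$ limit of $e^{i\lambda_ky}$ is $\bar c$. Sums of products of functions of one variable are dense in $L_1$ of a product measure, so constant weak-$*$ limits multiply under convolution. Thus, for $m\in\Z$,
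\[
 e^{i\lambda_ky}\to c^j\bar c^{\,l}\zeta^m\quad\mbox{weak-$*$ in }L_\infty(\beta_{j,l}*\delta_{2\pi m}).
\]
Two positive measures with different limits are mutually singular, since both limits hold with respect to their minimum. If $j+l\ne j'+l'$, the limits differ in modulus for all shifts $m,m'$. So the projections to $\T$ are mutually singular. The statement about $\mu$ follows from $\mu^{*n}=\sum_j\binom nj\beta_{j,n-j}$.

If the $\lambda_k$ are integers and $\bar c=-c$, the limit is $(-1)^j\bar c^{\,j+l}$. It determines both $j+l$ and the parity of $j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{examples}]
(1) We follow the computation of Erd\H os \cite{E39}. For $\lambda_k=2\theta^k/(\theta-1)$ we have $e^{i\lambda_ky}=\prod_j\exp(2\pi i\epsilon_j\theta^{k-j})$. The distance from $\theta^m$ to $\Z$ decreases geometrically as $|m|\to\infty$. Hence the conditional expectation of $e^{i\lambda_ky}$, given any fixed number of initial digits, tends to the absolutely convergent product
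\[
 c=\prod_{m\in\Z}\frac{1+e^{2\pi i\theta^m}}2 .
\]
This proves weak-$*$ convergence. No factor vanishes, because $\theta^m<1/2$ for $m<0$, and $\theta^m$ is an algebraic integer for $m\ge0$. The factor with $m=-1$ has modulus less than $1$. So $0<|c|<1$.

For $\theta=3$ we have $\lambda_k=3^k$ and
\[
 c=\prod_{m\ge1}e^{\pi i3^{-m}}\cos(\pi3^{-m})=i\prod_{m\ge1}\cos(\pi3^{-m}).
\]

(2) Put $\hat\beta(m)=\int e^{imy}d\beta$. Let $O_k$ be the set of strings for which there is an integer $n$ with
\[
 \big|\hat\beta(n+m)-\tfrac i2\hat\beta(m)\big|<1/k\qquad\mbox{for all integers }|m|\le k .
\]
This set is open. Measures $h\,dy$ with smooth $h\ge0$ are dense in our space. As $n\to\infty$, the measures $(1+\sin ny)h\,dy$, normalized to mass $V/2$, tend to $h\,dy$. By the Riemann--Lebesgue lemma they eventually lie in $O_k$. So $O_k$ is dense.

Trigonometric polynomials are dense in $L_1(\beta)$. Therefore every string in $\bigcap_kO_k$ is extremal, with $c=i/2$.
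\end{proof}

\end{document}
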